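# On a special vertex problem for the minimum cut LP on surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a cheapest vertex of the undirected minimum cut LP at which $k$ specified variables are positive. The case $k=1$ is the network diversion problem. For a graph with $m$ edges, embedded with Euler genus $g$ and with positive integer costs at most $W$, we solve this case deterministically in time $4^g(mW)^{O(1)}$. We solve the general case in randomized time $2^{g+k}(mW)^{O(1)}$. On orientable surfaces, we also solve the cut-uncut problem with $k$ terminals in any number of groups, deterministically in time $m^{O(g+k)}W^{O(1)}$. For polynomially bounded costs, these results prove a conjecture and answer a question of Bentert, Drange, Fomin and Simonnes. For arbitrary nonnegative costs they give approximation schemes.

*Keywords.* Linear program, specified variables, minimal cut, network diversion, genus, Pfaffian.

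## 1. Introduction

Let $G$ be a connected undirected graph with $m$ edges, distinct vertices $s,t$, and costs $w_e\in\{1,\dots,W\}$. The minimum cut LP is

$$
\begin{aligned}
\text{minimize}\quad & wx,\\
\text{subject to}\quad & \textstyle\sum_{e\in P}x_e\ge 1\quad\text{for every } s\text{–}t \text{ path } P,\\
& x\ge 0 .
\end{aligned}\tag{1}
$$

Its vertices are the incidence vectors of the inclusionwise minimal $s$–$t$ cuts.

Murty [19] showed that requiring one specified variable to be basic makes linear programming NP-hard, even for transportation problems. We ask when a requirement of this kind is tractable for (1). A variable can be basic at value zero in a degenerate vertex, so we require the specified variables to be positive.

**Problem 1.1.** Given a set $B$ of $k$ edges, find a cheapest vertex of (1) with $x_e>0$ for all $e\in B$, or report that there is none.

For $k=1$ this is *network diversion* [6, 7]: delete edges as cheaply as possible so that $s$ and $t$ remain connected, but only through the specified edge. We also treat a more general problem.

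**Problem 1.2 (cut-uncut).** Let $T_1,\dots,T_q$, $q\ge2$, be disjoint nonempty vertex sets, containing $k$ terminals in all. Find a cheapest edge set $F$ such that two terminals are connected in $G-F$ iff they belong to the same $T_i$, or report that there is none.

The closest earlier work is on planar graphs. Cullenbine, Wood and Newman [6] solved network diversion when $s$ and $t$ lie on a common face. Bentert, Drange, Fomin, Golovach and Korhonen [1] gave randomized algorithms, exponential only in $k$, for unweighted planar instances of Problem 1.1 and of Problem 1.2 with $q=2$. Bentert, Drange, Fomin and Simonnes [2] solved planar network diversion deterministically with arbitrary costs.

These methods use the fact that a minimal cut in a planar graph is a single cycle of the dual graph. This fails already on the torus. In [2] it is conjectured that network diversion remains polynomial in genus one, and it is asked whether the problem can be solved in time $f(c)m^{O(1)}$ on graphs of crossing number $c$.

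**Theorem 1.3.** *Suppose that $G$ is given with an embedding in a surface of Euler genus $g$, and that its costs lie in $\{1,\dots,W\}$.*

(a) *Problem* 1.1 *with $k=1$ can be solved, and its optimal solutions counted, deterministically in time $4^g(mW)^{O(1)}$.*

(b) *Problem* 1.1, *and Problem* 1.2 *with $q=2$, can be solved in time $2^{g+k}(mW)^{O(1)}$ by a randomized algorithm with error probability at most $1/4$.*

(c) *If the surface is orientable, Problem* 1.1, *and Problem* 1.2 *with any $q$, can be solved deterministically in time $m^{O(g+k)}W^{O(1)}$.*

For fixed $g$, an embedding can be found in linear time [18]. A graph of crossing number $c$ has Euler genus at most $2c$. Thus (a) settles both questions of [2] for polynomially bounded costs, and in particular for unweighted graphs. For costs given in binary we obtain only approximation schemes (Section 6). We do not settle network diversion on general graphs.

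Parts (a) and (b) rest on a cancellation between pairs of cuts. It is a form of the switching argument for the Ising model [15], and its use modulo 2 is in the spirit of [4, 8]. The evaluation of cut polynomials by Pfaffians follows [12, 14]. Part (c) uses matrix-valued edge weights to distinguish systems of curves, an idea due to Kenyon [16].

## 2. The specified circuit problem

Let $\mathcal Z$ be a nonempty family of subsets of a finite set $E$ that is closed under symmetric difference. It is a vector space over $\mathbb F_2$. A *circuit* is a minimal nonempty member, and every member is a disjoint union of circuits. Write $\mathcal Z(A)$ for the subspace of members contained in $A$. A member $A$ is a circuit iff $\dim\mathcal Z(A)=1$.

**Problem 2.1.** Given positive integer costs on $E$ and a nonempty $K\subseteq E$, find a cheapest circuit containing $K$.

Write $x^F=\prod_{e\in F}x_e$. Fix $e_0\in K$, and for $J\subseteq K$ put

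$$
Z_J=\sum_{F\in\mathcal Z,\;F\cap K=J}x^F,
\qquad
\Phi=\sum_{J\subseteq K,\;e_0\in J}Z_J\,Z_{K\setminus J}.
$$

When $K=\{e_0,f\}$, also put

$$
\Psi=Z_KZ_\emptyset-Z_{\{e_0\}}Z_{\{f\}}.
$$

The *cost* of a monomial is its degree when $x_e$ is given degree $w_e$.

**Lemma 2.2.** *Consider $\Phi$ over $\mathbb F_2$, or $\Psi$ over the integers. If no circuit contains $K$, the polynomial is zero. Otherwise its terms of least cost are exactly $\sum_Ax^A$, where $A$ ranges over the optimal solutions of Problem* 2.1.

**Proof.** Both polynomials are sums over the ordered pairs $(F,F')$ of members with $e_0\in F$ and $K\subseteq F\triangle F'$. Such a pair contributes $\pm x^A(x^C)^2$, where

$$A=F\triangle F',\qquad C=F\cap F'=F\setminus A.$$

Fix a pair $(A,C)$ that occurs, and let $d=\dim\mathcal Z(A)$. The members $F$ with $F\setminus A=C$ form a coset of $\mathcal Z(A)$, and each determines $F'=F\triangle A$. Since $e_0\in A$, exactly half of them contain $e_0$. So $2^{d-1}$ pairs contribute to this monomial.

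In $\Phi$, the monomial therefore survives modulo 2 iff $A$ is a circuit.

In $\Psi$, the sign is positive iff $f\in F$. Suppose that some member of $\mathcal Z(A)$ contains exactly one of $e_0,f$. Adding $A$ if necessary, we obtain a member containing $f$ but not $e_0$. Adding this member to $F$ is a sign-reversing involution, so the monomial vanishes. If there is no such member, then a circuit in $A$ through $e_0$ also contains $f$.

In both cases, a monomial can survive only if $A$ contains a circuit through $K$. Its cost $w(A)+2w(C)$ is then at least the optimum, with equality only if $A$ is an optimal circuit and $C=\emptyset$. Each such monomial arises from the single pair $(A,\emptyset)$, and has coefficient 1. □

The *order* of a polynomial in $\tau$ is its least exponent, or $\infty$ for the zero polynomial. We use the lemma in two ways.

(i) If $|K|=2$, substitute $x_e=\tau^{w_e}$ in $\Psi$. The order is the optimum, and the corresponding coefficient is the number of optimal circuits.

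(ii) For any $K$, substitute $x_e=\xi_e\tau^{w_e}$ in $\Phi$, where the $\xi_e$ are independent random elements of a finite field $\mathbb F$ of characteristic 2. By the Schwartz–Zippel lemma, the order equals the optimum except with probability at most $|E|/|\mathbb F|$.

Setting $x_e=0$ restricts $\mathcal Z$ to the members avoiding $e$. To find an optimal circuit, try this for each $e$ in turn, and keep $x_e=0$ whenever the optimum is unchanged. The remaining elements form an optimal circuit. In (ii), we use fresh random values in every test and take $|\mathbb F|\ge4|E|(|E|+1)$. The total error probability is then at most $1/4$.

It remains to compute the $Z_J$.

## 3. The matching model

Let $D$ be a multigraph with $m$ edges. For a set $T$ of nodes of even size, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. An $\emptyset$-join is called *even*. Given labels $\lambda(e)\in\mathbb F_2^r$, let $\lambda(F)=\sum_{e\in F}\lambda(e)$, and put

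$$
P_h=\sum_{F\text{ a }T\text{-join},\;\lambda(F)=h}x^F
\qquad(h\in\mathbb F_2^r).
$$

**Lemma 3.1.** *Over a field of characteristic* 2, *all the $P_h$ can be computed at $x_e=\xi_e\tau^{w_e}$ with $2^r(mW+r)^{O(1)}$ field operations.*

**Proof.** Adjoin commuting variables $y_1,\dots,y_r$ with $y_i^2=1$. At each node $v$, create one *port* for each edge-end at $v$. Add one more port if needed, so that the number of ports at $v$ is odd iff $v\in T$. Join every two ports at $v$ by an edge of weight 1. For each edge $e$ of $D$, join its two ports by a *link* of weight $x_ey^{\lambda(e)}$.

A set $F$ of links extends to a perfect matching, without using further links, iff $F$ is a $T$-join. In that case the number of extensions is a product of numbers $(2j-1)!!$, so it is odd. Signs disappear in characteristic 2. Hence the Pfaffian of the weighted adjacency matrix is $\sum_hP_hy^h$.

A Pfaffian can be computed with polynomially many ring operations and no divisions [17]. Write $y_i=1+\eta_i$, so that $\eta_i^2=0$. Multiplication is then subset convolution, which takes $O(r^22^r)$ operations on polynomials in $\tau$ [3]. Converting back to the $y_i$, one variable at a time, takes $O(r2^r)$ additions. □

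**Lemma 3.2.** *If $D$ is embedded with Euler genus $g$ and $T=\emptyset$, any $P_h$ can be computed over the integers at $x_e=\tau^{w_e}$ in time $2^{g+r}(mW+r)^{O(1)}$.*

**Proof.** Let $Q(x)=\sum_{F\text{ even}}x^F$. Then

$$
P_h=2^{-r}\sum_{a\in\mathbb F_2^r}(-1)^{a\cdot h}\,
Q\Big(\big((-1)^{a\cdot\lambda(e)}x_e\big)_e\Big),
$$

so it suffices to evaluate $Q$ in time $2^g(mW)^{O(1)}$.

Subdivide the loops. Then split each node into a path of nodes of degree at most 3, respecting the cyclic order of its edges. Give every new edge weight 1. Each even set extends uniquely, so $Q$ is unchanged.

Now replace the edge-ends by ports and the edges by links. Inside each node insert the following edges, of weight 1.

- At degree 1, join the port to a new vertex.
- At degree 2, join the two ports.
- At degree 3, join all three ports to a new vertex, and join two of the ports to each other.

An even set of links extends to exactly one perfect matching without further links, and any other set extends to none. The new graph lies in the same surface.

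By Tesler's theorem [20], the perfect matching polynomial of a graph embedded with Euler genus $g$ is an explicit linear combination of $2^g$ Pfaffians. The matrices are computed from the embedding, and their entries are the edge weights multiplied by fourth roots of unity. This gives the required time. □

## 4. Two groups of terminals

We may assume that the embedding of $G$ is cellular. Let $D$ be the dual graph, and identify its edges with those of $G$. A *cut* is the set of edges leaving some vertex set of $G$. We need three standard facts.

(i) The cuts form a vector space over $\mathbb F_2$. Its circuits are the nonempty cuts with both sides connected.

(ii) Every cut is even in $D$. If $G$ has $n$ vertices and $p$ faces, the cuts have dimension $n-1$ and the even sets have dimension $m-p+1$. By Euler's formula the difference is $g$. Gaussian elimination therefore gives labels $\lambda_0(e)\in\mathbb F_2^g$ such that

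$$
F\text{ is a cut of }G\iff F\text{ is even in }D\text{ and }\lambda_0(F)=0.\tag{2}
$$

(iii) If $F$ is optimal for Problem 1.2, then $G-F$ has exactly $q$ components, and every edge of $F$ joins two different components. Otherwise some edge could be restored without changing which terminals are connected.

**Proof of Theorem 1.3(a) and (b).** For Problem 1.1, add a new edge $e_0=st$, and let $K=B\cup\{e_0\}$. For Problem 1.2 with $q=2$, add $k-1$ new edges forming a spanning tree of the complete bipartite graph between $T_1$ and $T_2$, and let $K$ be this tree. Give the new edges cost 1. They need not be embedded.

Let $\mathcal Z$ be the cut space of the enlarged graph. By (i) and (iii), it suffices to solve Problem 2.1 for $\mathcal Z$ and $K$.

For each $e\in K$, choose a path $R_e$ in $G$ between the ends of $e$, taking $R_e=\{e\}$ if $e$ is an edge of $G$. A cut $F$ of $G$ separates the ends of $e$ iff $|F\cap R_e|$ is odd. Append to $\lambda_0$ one coordinate for each $e\in K$, recording membership in $R_e$.

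By (2), $Z_J$ equals $P_{(0,J)}$ multiplied by the variables of the new edges in $J$. Here $T=\emptyset$, $r=g+|K|$, and $J$ is identified with its incidence vector.

For (a), we have $r=g+2$. Lemma 3.2 computes the four polynomials in $\Psi$ in time $4^g(mW)^{O(1)}$. For (b), we have $r\le g+k+1$. Lemma 3.1 computes all the $Z_J$ together, and $\Phi$ is a sum of at most $2^k$ products of them. The procedures of Section 2 complete the proof. □

Lemma 3.1 needs no embedding, and this gives a result on arbitrary graphs for a related LP. Let $T$ be a nonempty vertex set of even size. The *$T$-join LP* has $x\ge0$ and one constraint $\sum_{e\in C}x_e\ge1$ for each cut $C$ that splits $T$ into two odd parts. Its vertices are the minimal $T$-joins [10].

**Theorem 4.1.** *On any connected graph with costs in $\{1,\dots,W\}$, a cheapest vertex of the $T$-join LP with $k$ specified variables positive can be found, if one exists, in randomized time $2^k(mW)^{O(1)}$.*

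**Proof.** Let $\mathcal Z$ consist of the even sets and the sets $F\cup\{e_0\}$, where $F$ is a $T$-join and $e_0$ is a new element. Its circuits through $e_0$ correspond to the minimal $T$-joins. Let $K$ consist of $e_0$ and the specified edges. Two applications of Lemma 3.1, with one label coordinate for each specified edge, compute all the $Z_J$. □

For $|T|=2$ this is the problem of a shortest path through specified edges, solved in [4].

## 5. Any number of groups

Let $\Sigma$ be a compact connected orientable surface with boundary, and let $r\ge1$ disjoint arcs cut it into a disk. A closed curve determines a cyclic word in letters $a_1^{\pm1},\dots,a_r^{\pm1}$, which records its crossings with the arcs.

The *type* of a system of disjoint simple closed curves is the multiset of their cyclically reduced words, each taken up to rotation and inversion. Empty words, which belong to the contractible curves, are omitted.

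Assign a matrix in $SL_2(\mathbb C)$ to each $a_i$. For a type $L$, let $\operatorname{tr}_L$ be the product of the traces of its words. This is well defined because $\operatorname{tr}A=\operatorname{tr}A^{-1}$ in $SL_2$. We use two known results.

(A) The functions $\operatorname{tr}_L$ on $SL_2(\mathbb C)^r$, for the distinct types $L$ of such systems, are linearly independent [5, 13].

(B) Let $M$ be a matrix of $2\times2$ blocks in which $M_{vu}$ is the adjugate of $M_{uv}$ for all $u,v$. Let $\Omega$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\Omega M$ is skew-symmetric, and [9, 16]

$$
\operatorname{Pf}(\Omega M)=\sum_\sigma\operatorname{sgn}\sigma
\prod_{\text{cycles }(v_1\dots v_j)\text{ of }\sigma}
\tfrac12\operatorname{tr}\big(M_{v_1v_2}\cdots M_{v_jv_1}\big),
$$

where $\sigma$ ranges over the permutations of the block indices.

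**Lemma 5.1.** *Let $H$ be a simple graph embedded in $\Sigma$, transversally to the arcs, with costs in $\{1,\dots,W\}$. Let $N\ge2$ bound $r$, the size of $H$, and its total number of crossings with the arcs. In deterministic time $N^{O(r)}W^{O(1)}$ one can find a cheapest system of vertex-disjoint cycles of each type that occurs in $H$.*

**Proof.** We first list a set of types containing all those that occur.

Cutting along the arcs gives a disk with $2r$ distinguished sides. A curve system becomes a set of disjoint chords, together with any closed curves inside the disk. Repeatedly push an innermost chord with both ends on one side across that side, and discard the closed curves inside the disk. This preserves the type and does not increase the number of crossings.

The resulting system is determined by the number of chords between each pair of sides. The pairs that occur form an outerplanar graph, so there are at most $4r$ of them. Hence there are $N^{O(r)}$ possible tables of numbers. Keep the tables whose chords do not cross and whose counts agree on the two sides of each arc. Read off their types and remove repetitions.

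For an edge $uv$, let $\rho(uv)$ be the product of the matrices along its crossing word. Then $\rho(vu)=\rho(uv)^{-1}$ is the adjugate of $\rho(uv)$. Put $M_{vv}=I$, put $M_{uv}=-\tau^{w_{uv}}\rho(uv)$ for adjacent $u,v$, and let all other blocks be zero.

By (B), $\operatorname{Pf}(\Omega M)$ is a sum over the vertex-disjoint collections of cycles and single edges of $H$. A single edge $e$ contributes the factor $-\tau^{2w_e}$. A cycle $C$, with its two orientations taken together, contributes $-\tau^{w(C)}\operatorname{tr}\rho(C)$. For a contractible cycle this is $-2\tau^{w(C)}$. Vertex-disjoint cycles are disjoint simple closed curves in $\Sigma$, so grouping the terms by type gives

$$
\operatorname{Pf}(\Omega M)=\sum_L c_L(\tau)\operatorname{tr}_L.\tag{3}
$$

Removing a single edge or a contractible cycle from a collection preserves its type and lowers the exponent of $\tau$. The lowest terms of $c_L$ therefore come exactly from the cheapest cycle systems of type $L$. Each has coefficient $(-1)^{|L|}$, so they do not cancel. Thus the order of $c_L$ is the minimum cost of a system of type $L$.

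To compute the $c_L$, write the matrix of each letter as

$$\begin{pmatrix}\alpha&\beta\\ \gamma&(1+\beta\gamma)/\alpha\end{pmatrix}$$

with three new variables. These matrices are dense in $SL_2$, so (A) still applies. Both sides of (3) are now polynomials in $\tau$ whose coefficients are Laurent polynomials in $3r$ variables, with exponents bounded by $N^{O(1)}$. The Pfaffian and the listed functions $\operatorname{tr}_L$ can be written out in time $N^{O(r)}W^{O(1)}$. By (A), comparing coefficients gives a linear system that determines the $c_L$ uniquely.

Finally, for each $L$ with $c_L\ne0$, try deleting the edges one at a time, and keep a deletion whenever the order of $c_L$ is unchanged. The remaining edges form a cheapest system of type $L$. □

**Proof of Theorem 1.3(c).** In Problem 1.1, we can try all $2^k$ choices of the end of each specified edge that lies on the side of $s$. By fact (iii) of Section 4, each consistent choice gives an instance of Problem 1.2 with at most $2k+2$ terminals. So we consider only Problem 1.2.

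Let $F$ be an optimal solution. By the same fact, every edge of $F$ lies in a cut contained in $F$, and these cuts form a space of dimension $q-1$. Viewed in $D$, the set $F$ therefore has no node of degree 1. By (2), its even subsets form a space of dimension $\beta\le g+q-1$. Hence

$$
\sum_{\deg_Fv\ge3}\deg_Fv\;\le\;3\sum_{\deg_Fv\ge2}(\deg_Fv-2)\;\le\;6\beta .
$$

Let $U$ be the set of nodes of degree at least 3 in $F$, and let $R$ be the set of edge-ends of $F$ at these nodes. Then $|R|$ is even and at most $6(g+k)$. We try all $m^{O(g+k)}$ possibilities for $R$. Consider the correct one.

Remove a small open disk around each terminal and around each node of $U$. Delete every edge of $D$ having an end at $U$ that is not in $R$. The ends in $R$ now lie on the boundary, and we make them vertices. Pair them arbitrarily. For each pair attach a band, preserving orientability, that carries a new edge of cost 1 between the two ends. Subdivide each old edge into three edges of its original cost. This gives a simple graph $H$ in a surface $\Sigma$.

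The standard tree–cotree construction [11] gives $g+k+|U|-1$ arcs that cut the punctured surface into a disk. They can be chosen to avoid the bands and to cross $H$ polynomially many times. Add one arc across each band. Then $\Sigma$ is cut into a disk by $r=O(g+k)$ arcs.

The systems of vertex-disjoint cycles in $H$ that use every band correspond to the edge sets $F'$ of $D$ whose ends at $U$ are exactly $R$ and whose other degrees are 0 or 2. The cost of such a system is $3w(F')+|R|/2$. In particular, $F$ gives one of these systems. Each band letter occurs exactly once in it and cannot cancel, so every system of the same type uses every band. Lemma 5.1 thus finds a set $F'$ of this type with $w(F')\le w(F)$.

We claim that $F'$ is feasible. Cut the cyclic words at the band letters. This matches the paths of $F$ between ends in $R$ with those of $F'$, and matched paths have the same ends and the same reduced word. They are therefore homotopic in the punctured surface. Likewise, the noncontractible cycles that avoid the bands are matched in freely homotopic pairs.

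Every even subset $A$ of $F$ is a union of whole paths and cycles. Replace them by their partners, omitting the contractible cycles. This gives an even subset $A'$ of $F'$ that is homologous to $A$ modulo 2 in the original surface minus the terminals. So $A\triangle A'$ bounds a set of faces of $D$ containing no terminal. In other words, it is a cut of $G$ with all terminals on one side.

Consequently, if $A$ is a cut separating two terminals, so is $A'$. The same holds with $F$ and $F'$ interchanged. Two terminals are disconnected in $G-F$ iff $F$ contains a cut separating them. Thus $F$ and $F'$ disconnect the same pairs of terminals, which proves the claim.

The algorithm tests every edge set it finds for feasibility and returns a cheapest feasible one. □

## 6. Arbitrary costs

**Corollary 6.1.** *Let the costs be arbitrary nonnegative rationals $c_e$, and let $0<\varepsilon<1$. In each case of Theorems* 1.3 *and* 4.1, *a solution of cost at most $1+\varepsilon$ times the optimum can be found by at most $m+1$ calls with $W=O(m^2/\varepsilon)$.*

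**Proof.** Suppose that the largest cost in an optimal solution $F^*$ is $\mu>0$. Put

$$
\theta=\varepsilon\mu/m,\qquad
w_e=1+\big\lfloor\min(c_e,2m\mu)/\theta\big\rfloor .
$$

Then $\theta\,w(F^*)\le c(F^*)+\varepsilon\mu<2m\mu$. A solution $F$ that is optimal for $w$ therefore uses no edge of cost at least $2m\mu$, and

$$c(F)\le\theta\,w(F)\le\theta\,w(F^*)\le(1+\varepsilon)\,c(F^*).$$

Try every positive edge cost as $\mu$. To cover an optimum of zero, make one more call with $w_e=1$ on the edges of cost zero and $w_e=m+1$ on the others. Return the cheapest solution found. □

Hence, on any fixed surface, network diversion is solvable in deterministic pseudopolynomial time and has a deterministic fully polynomial approximation scheme. On a fixed orientable surface, the same holds for Problems 1.1 and 1.2 with any fixed $k$.
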